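# Union Aggregation Is a Randomized SVD: Protecting Order-$Kr$ Principal Directions via $K$ Rank-$r$ Core Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

In the federated continual learning method FedProTIP, each client sends a few leading singular vectors of its activations, and the server protects the span of everything it receives. We ask what this span contains. If $K$ clients share a distribution and each sends $r$ vectors, they all estimate the same $r$-dimensional subspace, so the other $(K-1)r$ dimensions appear to be useless sampling noise. We prove that, for centered Gaussian activations, this noise performs a randomized SVD of the remaining spectrum. For $Kr\ge25$ and every $j\le Kr/2$, the span leaves at most $1+Cj/(Kr)$ times the energy left by the best rank-$j$ subspace, in expectation. The constant is absolute: the bound holds for every covariance, dimension and local sample size, with no eigengap. We also identify the large-sample law of the span and show that the rate $j/(Kr)$ is optimal. For arbitrary client covariances we prove a bound on all unprotected directions, and show that its dependence on the local sample size is necessary. As a consequence, no choice of the local truncation threshold keeps the protected subspace small as the federation grows.

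## 1 Introduction

Gradient projection methods limit forgetting by storing a subspace of past activations and forbidding later updates along it (Saha et al., 2021). A larger subspace protects old tasks better and leaves less room for new ones. The usual control is a threshold that determines how many principal directions are stored.

Federated versions must combine subspace information from several clients. FOT (Bakman et al., 2024) sums random sketches and truncates at the server. FedProTIP (Cha et al., 2026) truncates at the clients and keeps the span of all the resulting *core bases*. Cha et al. prove that their orthogonalization computes this span. Their convergence and forgetting bounds then involve assumed coefficients, whose relation to the threshold is measured empirically. How much of the activation distribution the span captures is not analyzed.

The question is already puzzling for identically distributed clients. Suppose each sends its top eigenvector. With enough local data, all $K$ vectors are close to the same population eigenvector, and a first guess is that the server protects one useful direction and $K-1$ arbitrary ones. However, a span retains the direction of a difference between two vectors, however small that difference is. Bounds on the size of the estimation error therefore cannot settle the question.

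In this work, we show that the differences point toward principal directions that no client has reported. Our main contributions are the following:

- We prove that the union of $K$ rank-$r$ core bases obeys the error bound of a *Gaussian range finder with $Kr$ test vectors*, up to an absolute constant in the excess error. The result is uniform in the covariance, dimension and sample size.
- We derive the *large-sample law* of the union, with an explicit error constant and a matching lower bound at every sample size.
- For *heterogeneous clients*, we bound the geometric mean of the client variances along every unprotected direction. The bound contains the ratio of sample size to retained rank, and we prove that this factor cannot be removed.

## 2 Related Work

### 2.1 Gradient Projection in Federated Continual Learning

GPM (Saha et al., 2021) truncates a single activation matrix per layer. FOT and PRISM (Wu et al., 2026) truncate after combining client information, so the effect studied here does not arise for them. The closest qualitative observation we know is due to Störk (2026), who shows experimentally that storing drifted copies of a low-rank subspace can exhaust capacity. Our results require no drift, and they identify which directions are consumed.

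### 2.2 Distributed PCA and Randomized Range Finding

Feldman et al. (2013) and Balcan et al. (2014) obtain a $(1+\varepsilon)$-approximation of rank $j$ for arbitrary data when *each* client sends order $j/\varepsilon$ components. For i.i.d. data, Fan et al. (2019) and Bhaskara & Wijewardena (2019) average local summaries of rank at least $j$. Haas et al. (2026) study how well one enlarged sample eigenspace contains a smaller population eigenspace. In all these results, the local rank is at least the target rank. For Gaussian data, we show that order $j/\varepsilon$ components *in total* suffice for the span to reach this error, even if each client sends only one.

The closest mathematical result is the Gaussian range finder bound of Halko et al. (2011). It covers our problem when clients discard nothing. Saibaba & Międlar (2023) extend it to several classes of test matrices with independent isotropic columns. After local truncation, the implied test vectors are dependent and anisotropic, with a condition number that can diverge with the sample size. To our knowledge, no earlier bound covers them uniformly. The idea that a span of nearby eigenvectors captures their derivatives also underlies eigenvector continuation (Frame et al., 2018).

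## 3 Background and Problem Setup

### 3.1 Problem Formulation

Fix one layer and one task. Client $k\in[K]$ holds $X_k\in\mathbb R^{d\times m}$ with i.i.d. $\mathcal N(0,\Sigma_k)$ columns, independently of the other clients. For $1\le r\le m$, let $V_k\in\mathbb R^{m\times r}$ contain $r$ leading orthonormal eigenvectors of $X_k^\top X_k$, chosen as a measurable function of that matrix. Define

$$
M_k\triangleq X_kV_kV_k^\top X_k^\top,\qquad
\mathcal S\triangleq\sum_{k=1}^K\operatorname{range}(M_k),\qquad n\triangleq Kr .
$$

Thus $M_k$ is the rank-$r$ truncation of $X_kX_k^\top$, which is almost surely unique, and its range is spanned by the client's core basis. Let $P$ be the orthogonal projector onto $\mathcal S^\perp$, the space that remains trainable.

When all clients share a covariance $\Sigma$, we use coordinates in which $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$, and we write

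$$
R_j\triangleq\sum_{i>j}\lambda_i .
$$

The unprotected energy is $\operatorname{tr}(P\Sigma)$, and $R_j$ is the least energy that a $j$-dimensional subspace can leave. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_i$ for standard basis vectors. The letter $C$ denotes absolute constants that may change between occurrences.

### 3.2 The Gaussian Range Finder

If $m=r$ and $\Sigma_k=\Sigma$, then $\mathcal S$ is spanned by $n$ independent Gaussian vectors. The proof of Theorem 10.5 of Halko et al. (2011) gives

$$
\mathbb E\operatorname{tr}(P\Sigma)\le\Big(1+\frac{j}{n-j-1}\Big)R_j,\qquad j\le n-2 .
$$

We ask whether a bound of this form survives truncation when $m>r$.

## 4 Methodology

We use two arguments, depending on the local sample size.

**Chi-square domination.** In every fixed direction, the top $r$ components of a Gaussian sample carry stochastically at least as much energy as $r$ fresh samples (Lemma 1). Gaussian smoothing makes this statement uniform over directions (Lemma 2), following the approach to smallest eigenvalues in Oliveira (2016) and Mourtada (2022). This handles $m\le2n$, as well as heterogeneous clients.

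**Rotation at fixed spectrum.** The smoothing bound deteriorates as $m\to\infty$. For $m>2n$, we rotate the leading rows of a client's data, leaving all singular values and right singular vectors unchanged. We choose the rotation to move one retained vector toward a prescribed population direction. Its Fisher information is bounded independently of $m$ and of all eigengaps (Lemma 4). Integration by parts then yields the required inverse moment, in the manner of the Stein–Haff identity (Haff, 1979).

## 5 Theoretical Analysis

We state the results here and prove them in Appendices A–E.

**Theorem 1 (Coverage of the union).** *Suppose $\Sigma_k=\Sigma$ for all $k$ and $n=Kr\ge25$. For every $d$, every $\Sigma\succeq0$ and every $m\ge r$, the matrix $\mathbb EP$ is diagonal and*

$$
\lambda_i\,\mathbb EP_{ii}\le\frac Cn\,R_{\lfloor n/2\rfloor},\qquad i=1,\dots,d. \tag{1}
$$

*Consequently, for every $0\le j\le n/2$,*

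$$
R_n\le\mathbb E\operatorname{tr}(P\Sigma)\le\Big(1+\frac{Cj}{Kr}\Big)R_j. \tag{2}
$$

**Theorem 2 (Large-sample law and sharpness).** *Suppose the clients share a covariance, and let $r\le j\le n-2$.*

*(a) If $\Sigma\succ0$, $d>n$ and $\lambda_r>\lambda_{r+1}$, then as $m\to\infty$ the subspace $\mathcal S$ converges in distribution to*

$$
\operatorname{span}(e_1,\dots,e_r)\ \oplus\ \operatorname{span}\Big\{\sum_{i>r}\frac{\sqrt{\lambda_i}}{\lambda_a-\lambda_i}\,g_{iak}\,e_i:\ a\le r,\ k\le K-1\Big\}, \tag{3}
$$

*where the $g_{iak}$ are independent standard normals. Moreover,*

$$
\lim_{m\to\infty}\mathbb E\operatorname{tr}(P\Sigma)\le\Big(1+\frac{j-r}{n-j-1}\Big)R_j .
$$

*(b) For every fixed $m\ge r$,*

$$
\sup_{d>n,\ \Sigma\succ0}\ \frac{\mathbb E\operatorname{tr}(P\Sigma)}{R_j}\ \ge\ 1+\frac{j-r}{n-j-1}.
$$

For heterogeneous clients, define

$$
\bar\Sigma\triangleq\frac1K\sum_k\Sigma_k,\qquad
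v(w)\triangleq\prod_k(w^\top\Sigma_kw)^{1/K},\qquad
\Delta\triangleq\max_{w\perp\mathcal S,\ |w|\le1}v(w).
$$

If the clients share a component, meaning that $\Sigma_k\succeq\Sigma_0\succeq 0$ for all $k$, then $\|P\Sigma_0P\|\le\Delta$.

**Theorem 3 (Heterogeneous clients).** *For $n\ge3$ and arbitrary $\Sigma_1,\dots,\Sigma_K\succeq0$,*

$$
\mathbb E\Delta\le\big(\mathbb E\Delta^{n/3}\big)^{3/n}\le4\mathrm e\,\frac mr\,\inf_{t>0}\ t\det(I+\bar\Sigma/t)^{1/n}. \tag{4}
$$

*Conversely, for every $r$, every $m\ge2r+2$ and all sufficiently large $K$, there are covariances for which the right side of (4) is positive and at most $C\,\mathbb E\Delta$.*

We now apply Theorem 1 to FedProTIP. Let $P_t$ project onto the complement of all bases stored at a layer after task $t$. Assume that, given the past and the trained model, the activations sampled by all clients are i.i.d. $\mathcal N(0,\Sigma^{(t)})$. Clients apply $P_{t-1}$ before truncating, so the relevant covariance is $\Sigma=P_{t-1}\Sigma^{(t)}P_{t-1}$. Write $\mathcal R_t\triangleq\operatorname{tr}(P_t\Sigma^{(t)})$.

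**Corollary 1 (Stability and plasticity).** *Let the clients choose their ranks by any data-dependent rule, and let $\mathcal A_r$ be the event that each keeps at least $r$ leading directions. If $Kr\ge25$ and $j\le Kr/2$, then under the conditioning above,*

$$
\mathbb E[\mathcal R_t\mathbf 1_{\mathcal A_r}]\le\Big(1+\frac{Cj}{Kr}\Big)R_j .
$$

*For a layer $x\mapsto\Theta^\top x$, the quantity $\mathcal R_t$ controls both sides of the trade-off:*

1. *Every later weight change $\delta\Theta=P_t\,\delta\Theta$ satisfies $\mathbb E_x|\delta\Theta^\top x|^2\le\|\delta\Theta\|^2\mathcal R_t$ for a fresh $x\sim\mathcal N(0,\Sigma^{(t)})$.*
2. *Every later gradient $G=\mathbb E[x\zeta^\top]$ with $\mathbb Exx^\top\preceq\kappa\Sigma^{(t)}$ and $\mathbb E\zeta\zeta^\top\preceq B^2I$ satisfies $\|P_tG\|_F^2\le\kappa B^2\mathcal R_t$.*

**Remarks.** Every positive threshold keeps at least one direction, so $\mathcal A_1$ always holds. Once $K\ge25$, the expected trainable energy is therefore at most $CR_{\lfloor K/2\rfloor}$ *for every threshold*.

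For a power law $\lambda_i\asymp i^{-\alpha}$ with $\alpha>1$ and $d\ge2n$, the two sides of (2) match:

$$
\mathbb E\operatorname{tr}(P\Sigma)\asymp(Kr)^{1-\alpha}.
$$

The best rank-$r$ subspace leaves order $r^{1-\alpha}$. Taking the union thus reduces the trainable energy by a factor of order $K^{\alpha-1}$, however accurate the clients are. If $\bar\Sigma$ has the same spectrum, choosing $t=n^{-\alpha}$ in (4) gives $\mathbb E\Delta=O\big(\tfrac mr n^{-\alpha}\big)$.

Some assumption beyond the covariance is necessary. If the data are supported on the coordinate axes and $\lambda_r>\lambda_{r+1}$, all sample second-moment matrices are diagonal. All clients then send exactly the same subspace with probability tending to one as $m\to\infty$.

## 6 Conclusion

For centered Gaussian activations with a common covariance, the union of $K$ rank-$r$ core bases protects order $Kr$ leading principal directions, in the sense of (2), at every sample size. A server that wants a protection level independent of $K$ must therefore truncate after aggregation or limit the number of contributing clients. We have not optimized the constant in Theorem 1, and we do not know whether the constant of Theorem 2(a) holds for finite $m$. Our results are theoretical and do not cover non-Gaussian or uncentered activations.

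## A Auxiliary Lemmas

We use one standard Gaussian estimate. If $X$ has $p$ independent $\mathcal N(0,\Gamma)$ columns, Propositions 10.1 and 10.3 of Halko et al. (2011) give

$$
\Pr\big(\|X\|>\sqrt{\operatorname{tr}\Gamma}+\|\Gamma\|^{1/2}(\sqrt p+u)\big)\le\mathrm e^{-u^2/2},\qquad u\ge0 .
$$

Integrating this tail yields

$$
\big\|\,\|X\|^2\big\|_{L^q}\le C\big(\operatorname{tr}\Gamma+(p+q)\|\Gamma\|\big),\qquad q\ge1. \tag{5}
$$

**Lemma 1 (Chi-square domination).** *Let $X\in\mathbb R^{d\times m}$ have i.i.d. $\mathcal N(0,\Sigma)$ columns, and let $M(X)$ be the rank-$r$ truncation of $XX^\top$, where $1\le r\le m$. For every fixed $w$, the variable $w^\top M(X)w$ stochastically dominates $(w^\top\Sigma w)\chi_r^2$.*

*Proof.* We use induction on $d$. If $d=1$, then $M(X)=XX^\top\sim\Sigma\chi_m^2$ and the claim holds.

For $d\ge2$, scale and rotate so that $w=e_d$. Let $x^\top$ be the last row of $X$, and let $X'$ contain the other rows, with column covariance $\Sigma'$. Let $V$ and $V'$ contain the top $r$ right singular vectors of $X$ and $X'$. They maximize $\|XV\|_F$ and $\|X'V'\|_F$ among orthonormal $r$-frames, so

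$$
\|X'V\|_F^2+|V^\top x|^2\ \ge\ \|X'V'\|_F^2+|V'^\top x|^2\ \ge\ \|X'V\|_F^2+|V'^\top x|^2 .
$$

Hence $w^\top M(X)w=|V^\top x|^2\ge|V'^\top x|^2$.

Gaussian regression gives $x=X'^\top\beta+\sigma g$, where $\beta$ is deterministic, $g$ is standard normal and independent of $X'$, and $\beta^\top\Sigma'\beta+\sigma^2=w^\top\Sigma w$. Given $X'$, the vector $V'^\top x$ has law $\mathcal N(\xi,\sigma^2I_r)$ with $|\xi|^2=\beta^\top M(X')\beta$. The law of its squared norm depends only on $|\xi|$ and increases stochastically with $|\xi|$.

By induction, $|\xi|^2$ dominates $(\beta^\top\Sigma'\beta)\chi_r^2$. Therefore $|V'^\top x|^2$ dominates $|(\beta^\top\Sigma'\beta)^{1/2}g_1+\sigma g_2|^2$ for independent $g_1,g_2\sim\mathcal N(0,I_r)$. This variable has law $(w^\top\Sigma w)\chi_r^2$. ∎

By independence of the clients, $M=\sum_kM_k$ therefore satisfies

$$
\mathbb E\,\mathrm e^{-w^\top Mw/2}\le\prod_{k=1}^K(1+w^\top\Sigma_kw)^{-r/2}\qquad\text{for all }w. \tag{6}
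$$

**Lemma 2 (Gaussian smoothing).** *Let $M\succeq0$ be any random matrix satisfying (6), with $n=Kr\ge2$. For $\eta>0$, put*

$$
\Lambda\triangleq\max_{w\ne0}\frac{v(w)}{w^\top(M+\eta I)w},\qquad D\triangleq\det(I+M/\eta).
$$

*Then $\mathbb E\Lambda^{n/3}\le(4\mathrm e/n)^{n/3}(\mathbb ED)^{1/3}$.*

*Proof.* By (6), $v(w)^{n/2}\,\mathbb E\mathrm e^{-w^\top Mw/2}\le1$. Integrating over $w\sim\mathcal N(0,\eta^{-1}I)$ gives

$$
\mathbb E\Big[D^{-1/2}\,\mathbb E_{w\sim\mathcal N(0,(M+\eta I)^{-1})}\,v(w)^{n/2}\Big]\le1. \tag{7}
$$

Fix $M$ with $\Lambda>0$, and choose $w_0$ with $w_0^\top(M+\eta I)w_0=1$ and $v(w_0)=\Lambda$. The inner Gaussian vector decomposes as $w=gw_0+w'$, where $g=w_0^\top(M+\eta I)w$ is standard normal and independent of $w'$. Completing the square in $g$ gives $w^\top\Sigma_kw\ge(w_0^\top\Sigma_kw_0)(g-t_k)^2$, for some $t_k$ depending on $w'$. Thus

$$
v(w)^{n/2}\ge\Lambda^{n/2}|Q(g)|,\qquad Q(g)\triangleq\prod_k(g-t_k)^r .
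$$

Every monic polynomial of degree $n$ has $L^1[-1,1]$ norm at least $2^{1-n}$ (Korkine & Zolotareff, 1873). Rescaling to $[-\sqrt n,\sqrt n]$ gives

$$
\mathbb E_g|Q(g)|\ge\frac{\mathrm e^{-n/2}}{\sqrt{2\pi}}\,n^{(n+1)/2}\,2^{1-n}\ge\Big(\frac n{4\mathrm e}\Big)^{n/2}.
$$

So (7) implies $\mathbb E[D^{-1/2}\Lambda^{n/2}]\le(4\mathrm e/n)^{n/2}$. Hölder's inequality, applied to $\Lambda^{n/3}=(D^{-1/2}\Lambda^{n/2})^{2/3}D^{1/3}$, completes the proof. ∎

## B Proof of Theorem 1

### B.1 Setup and notation

Changing the sign of one coordinate in all the data preserves their law, so $\mathbb EP$ is diagonal. The lower bound in (2) holds because $\dim\mathcal S\le n$. The upper bound follows by using (1) for $i\le j$ and $P_{ii}\le1$ for $i>j$. It remains to prove (1).

By restricting to the range of $\Sigma$, we may assume $\Sigma\succ0$. The data law then has the same null sets as for $\Sigma=I$, where the local subspaces are independent and uniform. Hence $P=0$ almost surely if $d\le n$, and we may assume $d>n$.

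Set $h\triangleq\lfloor3n/4\rfloor$ and $R\triangleq R_{\lfloor n/2\rfloor}$. Since $h+1-\lfloor n/2\rfloor\ge n/4$,

$$
R_h\le R,\qquad\lambda_{h+1}\le4R/n. \tag{8}
$$

This proves (1) for $i>h$. From now on, fix $i\le h$.

Split $X_k$ into its first $h$ rows $H_k$ and its remaining rows $T_k$. These two blocks are independent. Put

$$
Y_k\triangleq H_kV_k,\qquad Z_k\triangleq T_kV_k,\qquad A\triangleq\operatorname{diag}(\lambda_1,\dots,\lambda_h)^{-1}.
$$

### B.2 Two lemmas

**Lemma 3 (Reduction to a resolvent).** *Let $\nu_k\in(0,\infty]$ be random weights with $\nu_k\ge\|Z_k\|^2$, and let $\mathcal E$ be an event. Suppose the weights and the event are unchanged when any one $T_k$ is replaced by $-T_k$. Define*

$$
\tilde Y_k\triangleq Y_k/\sqrt{\nu_k},\quad N\triangleq\Big(I+\sum_k\tilde Y_k\tilde Y_k^\top\Big)^{-1},\quad f\triangleq N_{ii},\quad z_k\triangleq\tilde Y_k^\top Ne_i .
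$$

*Then $\sum_k|z_k|^2\le f$ and $\mathbb E[P_{ii}\mathbf 1_{\mathcal E}]\le\mathbb E[f\mathbf 1_{\mathcal E}]$.*

*Proof.* The definitions give $e_i-\sum_k\tilde Y_kz_k=Ne_i$ and $|Ne_i|^2+\sum_k|z_k|^2=f$. The vector $\sum_kX_kV_kz_k/\sqrt{\nu_k}$ belongs to $\mathcal S$, so

$$
P_{ii}=\operatorname{dist}(e_i,\mathcal S)^2\le|Ne_i|^2+\Big|\sum_kZ_kz_k/\sqrt{\nu_k}\Big|^2 .
$$

Replacing $T_k$ by $-T_k$ preserves the data law and $X_k^\top X_k$. It negates $Z_k$ and leaves everything else on the right unchanged. The cross terms are bounded, so they have mean zero on $\mathcal E$. The $k$-th diagonal term is at most $|z_k|^2$. ∎

For the next lemma, suppose $m>2n$, fix a client, and drop its index. Let $\ell$ be the $r$-th largest eigenvalue of $X^\top X$. Call the client *separated* if $\ell>2\|T\|^2$. Define

$$
S\triangleq HH^\top,\qquad\omega\triangleq(S^{-1})_{ii},\qquad\gamma\triangleq\|A^{1/2}H\|^2 .
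$$

Let $\mathcal F$ be the $\sigma$-field generated by $H^\top H$ and $T$. It determines $V$, $\ell$ and whether the client is separated.

Lebesgue measure is invariant under $H\mapsto OH$ for $O\in\mathrm O(h)$, and the orbits are the level sets of $H^\top H$. Given $\mathcal F$, we may therefore write $H=OH^0$ with $H^0$ fixed. The matrix $O$ then has density proportional to $\exp(-\frac12\operatorname{tr}AS)$ with respect to Haar measure.

**Lemma 4 (Rotation at fixed spectrum).** *For a separated client, $Y$ has full column rank. Put $q\triangleq(Y^\top Y)^{-1}Y^\top e_i$ and $b\triangleq e_i-Yq$. Then $|q|^2\le3\omega$. Moreover, for each $a\le r$ there are a smooth vector field $\partial_a$ and a smooth function $s_a$ on $\mathrm O(h)$ such that, for all smooth $F$,*

$$
\partial_aY=be_a^\top,\qquad
\mathbb E_{\mathcal F}[\partial_aF]=\mathbb E_{\mathcal F}[Fs_a],\qquad
\mathbb E_{\mathcal F}s_a^2\le\mathbb E_{\mathcal F}[(128\gamma+5h)\omega].
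$$

*Proof.* **Step 1: deterministic estimates.** We have $Y^\top Y+Z^\top Z\succeq\ell I$ and $S-YY^\top=H(I-VV^\top)H^\top$. Since $\|Z\|^2<\ell/2$ and $\|X(I-VV^\top)\|^2\le\ell$, it follows that

$$
Y^\top Y\succeq\tfrac\ell2I,\qquad0\preceq S-YY^\top\preceq\ell I,\qquad Y^\top S^{-1}Y\preceq I .
$$

Write $|x|_B^2=x^\top Bx$. For a unit vector $x\in\mathbb R^r$, the vector $p=Y(Y^\top Y)^{-1}x$ therefore satisfies

$$
|p|^2\le2/\ell,\qquad|p|_S^2\le1+\ell|p|^2\le3,\qquad|p|_{S^{-1}}\le2/\ell. \tag{9}
$$

Since $\langle q,x\rangle=\langle p,e_i\rangle\le|p|_S\sqrt\omega$, we obtain $|q|^2\le3\omega$.

Next, $Y^\top b=0$ gives $|b|_S^2\le\ell|b|^2$ and $|b|^2=\langle b,e_i\rangle\le|b|_S\sqrt\omega$. Hence

$$
|b|^2\le\ell\omega,\qquad|b|_S\le\ell\sqrt\omega,\qquad|b|_{S^{-1}}\le\sqrt\omega+|q|\le3\sqrt\omega. \tag{10}
$$

**Step 2: the vector field.** Take $p=Y(Y^\top Y)^{-1}e_a$ and $\Xi\triangleq bp^\top-pb^\top$. Let $\partial_a$ be the field $\dot O=\Xi O$. Then $\partial_aY=\Xi Y=be_a^\top$.

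To compute its divergence, write $p=Op^0$ with $p^0$ fixed. Choose an orthonormal basis $w_1^0,\dots,w_{h-r}^0$ of $\operatorname{range}(H^0V)^\perp$, and set $w_l=Ow_l^0$. Since $b=\sum_l\langle w_l,e_i\rangle w_l$,

$$
\Xi O=\sum_l\langle w_l,e_i\rangle\,OB_l,\qquad B_l\triangleq w_l^0(p^0)^\top-p^0(w_l^0)^\top .
$$

Each field $\dot O=OB_l$ preserves Haar measure, and along it $\dot w_l=-p$. Hence the divergence of $\partial_a$ is $-(h-r)\langle p,e_i\rangle=-(h-r)q_a$.

Also, $\partial_aS=\Xi S-S\Xi$, so $\partial_a(\frac12\operatorname{tr}AS)=\psi$, where $\psi\triangleq\operatorname{tr}(A\Xi S)$. Integration by parts on the compact group gives the second assertion with

$$
s_a\triangleq\psi+(h-r)q_a .
$$

**Step 3: the second moment.** Let $\Pi_\perp$ project onto $\operatorname{range}(Y)^\perp$. Then $b=\Pi_\perp e_i$ and $\partial_a\Pi_\perp=\Xi\Pi_\perp-\Pi_\perp\Xi$. Using $b\perp p$, we find

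$$
\partial_ap=|p|^2b,\qquad\partial_ab=-|b|^2p-q_ab,\qquad\partial_aq_a=|p|^2|b|^2,\qquad\partial_a\Xi=-q_a\Xi .
$$

It follows that $\partial_a\psi=-q_a\psi+u$, where $u\triangleq\operatorname{tr}(A\Xi^2S)-\operatorname{tr}(A\Xi S\Xi)$.

Integration by parts with $F=q_a$ gives $-\mathbb E_{\mathcal F}[q_a\psi]=\mathbb E_{\mathcal F}[(h-r)q_a^2-|p|^2|b|^2]$. Applying it again with $F=s_a$ yields

$$
\mathbb E_{\mathcal F}s_a^2=\mathbb E_{\mathcal F}\big[u+(h-r)q_a^2+(h-r-1)|p|^2|b|^2\big].
$$

By Step 1, the last two terms sum to at most $5h\omega$.

To bound $u$, put $\hat A=S^{1/2}AS^{1/2}$ and $\hat\Xi=S^{-1/2}\Xi S^{1/2}$. Then $\|\hat A\|=\gamma$ and

$$
u=\operatorname{tr}(\hat A\hat\Xi^2)+\operatorname{tr}(\hat A\hat\Xi\hat\Xi^\top)\le2\gamma\|\hat\Xi\|_F^2 .
$$

By (9) and (10), $\|\hat\Xi\|_F\le|b|_{S^{-1}}|p|_S+|p|_{S^{-1}}|b|_S\le8\sqrt\omega$. Thus $u\le128\gamma\omega$. ∎

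### B.3 The case $m\le2n$

Apply Lemma 3 with $\mathcal E$ the whole space and all weights equal to $\nu\triangleq\max_k\|T_k\|^2$. Using (5) with $q=n$, together with (8),

$$
\|\nu\|_{L^2}\le K^{1/n}\,\big\|\,\|T_1\|^2\big\|_{L^n}\le CR .
$$

Let $M\triangleq A^{1/2}\big(\sum_kY_kY_k^\top\big)A^{1/2}$, so that $f\le\nu/(\lambda_i\,\lambda_{\min}(M))$. The matrix $Y_kY_k^\top$ is the leading $h\times h$ block of $M_k$. By Lemma 1, $M$ therefore satisfies (6) with every $\Sigma_k$ replaced by $I_h$.

We have $\operatorname{tr}M\le r\sum_k\|A^{1/2}H_k\|^2$ and $m\le3h$, so (5) gives $\|\operatorname{tr}M\|_{L^h}\le Cnh$. For $0<\delta\le1$, the arithmetic–geometric mean inequality gives

$$
\mathbb E\det\Big(I+\frac M{\delta n}\Big)\le\mathbb E\Big(1+\frac{\operatorname{tr}M}{\delta nh}\Big)^h\le(C/\delta)^h .
$$

Apply Lemma 2 with $\eta=\delta n$, for which $\Lambda=1/(\lambda_{\min}(M)+\delta n)$. By Markov's inequality and $n\le4(n-h)$,

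$$
\Pr\big(\lambda_{\min}(M)\le\delta n\big)\le(8\mathrm e\delta)^{n/3}(C/\delta)^{h/3}\le(C\delta)^{(n-h)/3}.
$$

Since $n\ge25$, we have $n-h\ge7$. The probability is thus at most $(C\delta)^{7/3}$, and so $\|1/\lambda_{\min}(M)\|_{L^2}\le C/n$. Cauchy–Schwarz now gives $\mathbb EP_{ii}\le\mathbb Ef\le CR/(n\lambda_i)$.

### B.4 The case $m>2n$

Here $1/(\lambda_i\omega_k)\sim\chi^2_{m-h+1}$ and $m-h\ge5m/8$. Together with (5), this gives

$$
\|\omega_k\|_{L^2}\le\frac C{m\lambda_i},\qquad\|\gamma_k\|_{L^2}\le Cm. \tag{11}
$$

Let $\mathcal E$ be the event that at least $7K/8$ clients are separated.

**Step 1: clients that are not separated.** Fix such a client and a unit vector $w=(w_H,w_T)\perp\mathcal S$. Since $V^\top X^\top w=0$, we have $|X^\top w|^2\le\ell\le2\|T\|^2$. Hence $|H^\top w_H|\le(1+\sqrt2)\|T\|$, and

$$
w_i^2\le\omega\,|H^\top w_H|^2\le6\,\omega\|T\|^2 .
$$

Maximizing over $w$ gives $P_{ii}\le6\omega\|T\|^2$. On $\mathcal E^c$, this holds for more than $K/8$ clients. By independence of $H_k$ and $T_k$, and by (5), (8) and (11),

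$$
\mathbb E[P_{ii}\mathbf 1_{\mathcal E^c}]\le\frac{48}K\sum_k\mathbb E\omega_k\,\mathbb E\|T_k\|^2\le\frac{C(R_h+m\lambda_{h+1})}{m\lambda_i}\le\frac{CR}{n\lambda_i}. \tag{12}
$$

**Step 2: weights for separated clients.** Let $\Pi$ project onto the row space of $H$, and let $L=V^\top X^\top XV\succeq\ell I$. Applying $I-\Pi$ to $X^\top XV=VL$ gives $(I-\Pi)V=(I-\Pi)T^\top ZL^{-1}$. Therefore

$$
Z=T\Pi V+T(I-\Pi)T^\top ZL^{-1}.
$$

For a separated client, the last term has norm at most $\|Z\|/2$, so $\|Z\|\le2\|T\Pi\|$.

We may thus apply Lemma 3 with $\nu_k\triangleq4\|T_k\Pi_k\|^2$ for separated clients and $\nu_k\triangleq\infty$ for the others. Each $\nu_k$ is $\mathcal F_k$-measurable. The projector $\Pi_k$ has rank $h$ and is independent of $T_k$, a fact also used by Haas et al. (2026). By (5) and (8),

$$
\mathbb E\big[\|T_k\Pi_k\|^2\,\big|\,H_k\big]\le CR. \tag{13}
$$

**Step 3: a divergence inequality.** Fix a separated client $k$. The field $\sqrt{\nu_k}\,\partial_{k,a}$ moves the $a$-th column $y_a$ of $\tilde Y_k$ with velocity $b_k$ and fixes all other columns. Differentiating $z_{k,a}=y_a^\top Ne_i$ gives

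$$
\sqrt{\nu_k}\,\partial_{k,a}z_{k,a}=(1-y_a^\top Ny_a)\,b_k^\top Ne_i-z_{k,a}\,y_a^\top Nb_k .
$$

Put $\Gamma_k\triangleq\tilde Y_k^\top N\tilde Y_k$, so that $0\preceq\Gamma_k\preceq I$. Substituting $b_k=e_i-\sqrt{\nu_k}\,\tilde Y_kq_k$ and summing over $a$,

$$
\sqrt{\nu_k}\sum_a\partial_{k,a}z_{k,a}=(r-\operatorname{tr}\Gamma_k)f-|z_k|^2-\sqrt{\nu_k}\,q_k^\top\big[(r-\operatorname{tr}\Gamma_k)I-\Gamma_k\big]z_k .
$$

The matrix in brackets has norm at most $r$. Moreover, $\sum_k\operatorname{tr}\Gamma_k=\operatorname{tr}(I-N)\le h$ and $\sum_k|z_k|^2\le f$. Write $\sum'$ for a sum over separated clients. Since $7n/8-h-1\ge n/12$, on $\mathcal E$ we obtain

$$
\frac n{12}f\le{\sum_k}'\sqrt{\nu_k}\Big(\sum_a\partial_{k,a}z_{k,a}+r|q_k||z_k|\Big). \tag{14}
$$

**Step 4: integrate by parts and combine.** Let $\mathbb E'$ denote expectation given $\mathcal F_1,\dots,\mathcal F_K$. This conditioning determines $\mathcal E$ and leaves the rotations $O_k$ independent. With $s_k=(s_{k,a})_{a\le r}$, set

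$$
J\triangleq{\sum_k}'\nu_k\big(|s_k|+r|q_k|\big)^2 .
$$

Apply Lemma 4 to each derivative in (14), holding the other clients fixed. Cauchy–Schwarz then gives, on $\mathcal E$,

$$
\frac n{12}\,\mathbb E'f\le\mathbb E'{\sum_k}'\sqrt{\nu_k}\,\big(|s_k|+r|q_k|\big)|z_k|\le\sqrt{\mathbb E'J}\,\sqrt{\mathbb E'f}.
$$

Hence $\mathbb E[f\mathbf 1_{\mathcal E}]\le144\,\mathbb EJ/n^2$. By Lemma 4, then (13), then (11),

$$
\mathbb EJ\le Cr\sum_k\mathbb E\big[\|T_k\Pi_k\|^2(\gamma_k+h+r)\,\omega_k\big]\le\frac{CnR}{\lambda_i}.
$$

Lemma 3 now gives $\mathbb E[P_{ii}\mathbf 1_{\mathcal E}]\le CR/(n\lambda_i)$. Adding (12) proves (1). ∎

## C Proof of Theorem 2

Both parts use the same observation. Suppose client $k$'s subspace is the range of $\binom{I_r}{\delta B_k}$ for some $\delta>0$. Subtracting the first client's basis from the others shows that $\mathcal S$ is spanned by the columns of

$$
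\binom{I_r}{\delta B_1}\quad\text{and}\quad\binom0{B_k-B_1},\qquad k=2,\dots,K. \tag{15}
$$

If $\delta\to0$ and the $B_k$ converge, then $\mathcal S$ converges to the span of the limiting columns, provided these are linearly independent.

**Part (a).** Let $\hat\Sigma_k=X_kX_k^\top/m$. By first-order perturbation of a separated eigenspace, client $k$'s subspace has the form above with probability tending to one, where $\delta=m^{-1/2}$ and

$$
(B_k)_{ia}=\frac{\sqrt m\,(\hat\Sigma_k)_{ia}}{\lambda_a-\lambda_i}+O_P(m^{-1/2}),\qquad a\le r<i .
$$

By the central limit theorem, these entries converge jointly to independent centered normals with variances $\lambda_a\lambda_i/(\lambda_a-\lambda_i)^2$ (Anderson, 1963).

For each $a$, an invertible recombination turns the $K-1$ differences of $K$ i.i.d. centered Gaussian vectors into $K-1$ i.i.d. copies. The resulting $n-r$ vectors are almost surely linearly independent because $d>n$. This proves (3), and bounded convergence gives convergence of the expected error.

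For the error bound, the case $j=r$ is immediate, so let $j>r$. Multiply the vector indexed by $(a,k)$ in (3) by $\lambda_a-\lambda_{j+1}$. The vectors then form $\operatorname{diag}(\sqrt{\lambda_i})_{i>r}\,\Omega$, where $\Omega$ has independent centered normal entries. Their variances are at least one in the block $\Omega_1$ of rows $r<i\le j$, and at most one in the block $\Omega_2$ of rows $i>j$.

Since $\Omega_1$ has full row rank, the deterministic Theorem 9.1 of Halko et al. (2011) bounds the error by

$$
R_j+\big\|\operatorname{diag}(\sqrt{\lambda_i})_{i>j}\,\Omega_2\Omega_1^\dagger\big\|_F^2 .
$$

Its expectation is at most $R_j(1+\mathbb E\|\Omega_1^\dagger\|_F^2)$. The quantity $\|\Omega_1^\dagger\|_F^2$ is the sum, over the $j-r$ rows, of the inverse squared distance from a row to the span of the others. Each row is independent of the others and has covariance at least $I_{n-r}$. Each squared distance therefore dominates $\chi^2_{n-j+1}$, whose inverse has mean $1/(n-j-1)$. This proves (a).

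**Part (b).** Take $\Sigma=\operatorname{diag}(tI_r,\Sigma_0)$ with $\Sigma_0\succ0$, and write $X_k=\binom{\sqrt t\,G_k}{X_k^0}$. As $t\to\infty$, the projector $V_kV_k^\top$ converges almost surely to the projector onto the row space of $G_k$. So (15) applies with $\delta=t^{-1/2}$ and

$$
B_k=X_k^0V_k(G_kV_k)^{-1}\longrightarrow X_k^0G_k^\dagger .
$$

Given the $G_k$, the limiting differences equal $[X_1^0,\dots,X_K^0]$ times a fixed matrix of full column rank $n-r$. Their span thus has the law of the span of $n-r$ independent $\mathcal N(0,\Sigma_0)$ vectors. If $P_0$ projects onto its complement in $\mathbb R^{d-r}$, then

$$
\liminf_{t\to\infty}\mathbb E\operatorname{tr}(P\Sigma)\ge\mathbb E\operatorname{tr}(P_0\Sigma_0).
$$

We finish with the standard extremal spectrum for Gaussian sketches. Let $\Sigma_0=\operatorname{diag}(sI_{j-r},I_p/p)$ with $s\ge1$, so that $R_j=1$. The sketch is $\binom{\sqrt s\,G}{G'/\sqrt p}$ with $G,G'$ standard Gaussian, and $G'^\top G'/p\to I$ as $p\to\infty$.

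The leading block of $P_0$ therefore converges to $(I+sGG^\top)^{-1}$. The last $p$ coordinates contribute at least $(p-n)/p$ to the error. Hence the supremum in (b) is at least

$$
1+\mathbb E\operatorname{tr}(s^{-1}I+GG^\top)^{-1}.
$$

Since $G$ has size $(j-r)\times(n-r)$, this increases to $1+(j-r)/(n-j-1)$ as $s\to\infty$. ∎

## D Proof of Theorem 3

**Upper bound.** Let $M=\sum_kM_k$. Every $w\perp\mathcal S$ satisfies $Mw=0$, so $\Delta\le\eta\Lambda$ in the notation of Lemma 2.

For fixed $B\succ0$ and $x\sim\mathcal N(0,\Gamma)$,

$$
\mathbb E\det(B+xx^\top)=\det B\,\big(1+\operatorname{tr}B^{-1}\Gamma\big)\le\det(B+\Gamma).
$$

Since $M\preceq\sum_kX_kX_k^\top$, applying this inequality to one sample at a time gives $\mathbb ED\le\det(I+Km\bar\Sigma/\eta)$. Lemma 2 with $\eta=Kmt$ proves (4).

**Lower bound.** Take $d=n+1$, with one coordinate $e_0$ and $K$ disjoint blocks of $r$ coordinates. Let $\Pi_k$ project onto block $k$, and set

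$$
\Sigma_k=\theta\,e_0e_0^\top+\Pi_k,\qquad\theta=m/n .
$$

Then $\bar\Sigma$ has one eigenvalue $\theta$ and $n$ eigenvalues $1/K$. The right side of (4) is positive because $\bar\Sigma$ has rank greater than $n$. Choosing $t=1/K$ bounds it by $8\mathrm e\,\theta(1+m/r)^{1/n}$, which is $(8\mathrm e+o(1))\theta$ as $K\to\infty$.

The nonzero rows of $X_k$ are $\sqrt\theta\,g_k^\top$ and $G_k$, where $g_k\in\mathbb R^m$ and $G_k\in\mathbb R^{r\times m}$ are standard Gaussian. Within these $r+1$ coordinates, the client's subspace is orthogonal to the bottom eigenvector of $X_kX_k^\top$. The corresponding eigenvalue satisfies $\mu_k\le\theta|g_k|^2$.

If $2\theta|g_k|^2\le\lambda_{\min}(G_kG_k^\top)$, that eigenvector is proportional to $(1,-\beta_k)$, where

$$
\beta_k=\sqrt\theta\,(G_kG_k^\top-\mu_kI)^{-1}G_kg_k,\qquad|\beta_k|^2\le4\theta\,\big|(G_kG_k^\top)^{-1}G_kg_k\big|^2 .
$$

The ratio $|g_k|^2/\lambda_{\min}(G_kG_k^\top)$ is integrable, and $1/\theta$ is proportional to $K$. A union bound therefore shows that the condition holds for all clients with probability tending to one.

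Furthermore, $\mathbb E|(G_kG_k^\top)^{-1}G_kg_k|^2=r/(m-r-1)\le2r/m$. By the law of large numbers, $\sum_k|\beta_k|^2\le9$ with probability tending to one. On these events, $w=(1,-\beta_1,\dots,-\beta_K)$ is orthogonal to $\mathcal S$, with $|w|^2\le10$ and $v(w)\ge\theta$. Hence $\mathbb E\Delta\ge(1-o(1))\,\theta/10$. ∎

## E Proof of Corollary 1

Let $P$ be the projector of Section 3.1 built from the top $r$ directions of each client's projected activations. On $\mathcal A_r$, we have $P_t\preceq P$. Since also $P_t=P_{t-1}P_tP_{t-1}$,

$$
\mathcal R_t=\operatorname{tr}(P_t\Sigma)\le\operatorname{tr}(P\Sigma)\qquad\text{on }\mathcal A_r .
$$

The first bound now follows from (2).

For item 1, use $|\delta\Theta^\top x|\le\|\delta\Theta\|\,|P_tx|$ and $\mathbb E_x|P_tx|^2=\mathcal R_t$.

For item 2, Cauchy–Schwarz gives, for every $w$,

$$
|G^\top w|^2=\sup_{|u|=1}\big(\mathbb E\langle w,x\rangle\langle\zeta,u\rangle\big)^2\le\kappa B^2\,w^\top\Sigma^{(t)}w .
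$$

Summing over an orthonormal basis of the range of $P_t$ completes the proof. ∎
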